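# Balancing bike stations with few stops: the limits set by the capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck of capacity $C$ must bring every station of a bike hire system to a prescribed number of bikes. For the complete graph with unit costs, Benchimol et al. gave a 2-approximation algorithm, solved the cases $C=1,2$, and conjectured that the problem is polynomial for every fixed $C$. We study how far these results on the unit-cost complete graph can be improved.

Unless P = NP, no polynomial algorithm has additive error $O(C^{1-\delta})$ for any $\delta>0$. The exponent is optimal, since we achieve error $2C+2$. We lower the ratio 2 to $4/3$, up to an additive constant. There is no polynomial-time approximation scheme unless P = NP, even when $C\le n^{1+\delta}$, where $n$ is the number of unbalanced stations. Finally, we prove the conjecture, with a running time of $(2C)^{O(C)}$ times a polynomial.

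## 1. Counting the stops of a truck

Users of a bike hire system leave some stations full and others empty, and a truck has to restore the intended distribution. When the stations are close together, parking and starting again may matter more than driving. The natural objective is then the number of stops, which amounts to working on a complete graph with unit costs.

No geometry is left in this case. The remaining task is to order and split the surpluses and deficits so that the load stays between $0$ and $C$. It therefore isolates the difficulty caused by the capacity, which this paper measures as a function of $C$.

## 2. Results, notations and plan

### 2.1. Previous works and results

The STATIC STATIONS BALANCING PROBLEM (SSBP) was introduced by Benchimol et al. [2]. We call its restriction to complete graphs with unit costs the UNIT SSBP. They proved it NP-hard by a reduction from PARTITION, which excludes neither a pseudo-polynomial algorithm nor a constant additive error. They also gave a greedy route of length at most $2\,\mathrm{OPT}+1$, solved the cases $C=1,2$, and conjectured polynomiality for every fixed $C$ [2, Sections 7 and 9.2].

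Related work mostly deals with general costs. Chemla, Meunier and Wolfler Calvo [6] study relaxations and heuristics. Charikar, Khuller and Raghavachari [5] give a 5-approximation for the $C$-delivery TSP and show that forbidding temporary storage costs a factor of at most 4. He and Zhang [13] reduce this last factor to 2. We know of no improvement on the results of [2] for the UNIT SSBP.

Our main result is that the best additive error attainable in polynomial time for the UNIT SSBP is $C^{1-o(1)}$, unless P = NP. An error of $C\,2^{-\kappa\sqrt{\log C}}$ is NP-hard to achieve for some constant $\kappa$ (Theorem 1), while an error of $2C+2$ is achievable (Theorem 5). This contrasts with bin packing, which the problem resembles and which admits a polylogarithmic additive error [15].

We also find a route of length at most $\frac43\mathrm{OPT}+\frac53$, and show that $4/3$ is the exact limit of the lower bound used in the analysis of [2] (Theorem 4). With $n$ unbalanced stations and any fixed $0<\delta<1$, the dependence on the capacity is as follows.

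| Capacity | Status of the UNIT SSBP | Theorem |
|---|---|---|
| $C=O(\log n/\log\log n)$ | polynomial | 6 |
| $C\le(\log n)^{1+\delta}$ | not polynomial, unless 3SAT with $m$ clauses is solvable in time $2^{O(m^{1-\delta/3})}$ | 3 |
| $C=o(n)$ | ratio $1+o(1)$ in polynomial time | 5 |
| $C\le n^{1+\delta}$ | ratio $1+\varepsilon$ is NP-hard, for an absolute $\varepsilon>0$ | 2 |

The closest lower bounds concern scheduling. Chen, Jansen and Zhang [7] encode 3SAT with numbers of almost linear size, and Theorem 3 is the analogue of their result. Progression-free sets, such as those of Behrend [1], are used in such reductions in [4, 8]. Our encoding combines Behrend's idea with a Beneš network [3]. Its key property is that the number of additional stops is at least a constant times the number of unsatisfied clauses.

The linear program of Section 6 follows the pattern formulation of bin packing [15]. Section 7 uses a modular argument of Rohwedder [16] and an algorithm of Jansen, Kahler, Pirotton and Tutas [14]. These tools apply because of Lemma 1: with unit costs, temporary storage is useless except at the first and last visits.

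### 2.2. Notations and tools

Logarithms are in base 2, and $[M]=\{0,\dots,M-1\}$. The binary size of the input is $|I|$.

A *formula* is a conjunction of clauses with three literals each, repetitions allowed, in which every variable occurs at most five times. Let $\mathrm{unsat}(\varphi)$ be the least number of clauses violated by an assignment. We use the following form of the PCP theorem [11, Section 2.1]: there is $\gamma>0$ such that, for formulas with $m$ clauses, it is NP-hard to distinguish $\mathrm{unsat}(\varphi)=0$ from $\mathrm{unsat}(\varphi)\ge\gamma m$.

We also use the *zero-sum principle*: among any $a$ integers, some nonempty subfamily has a sum divisible by $a$.

### 2.3. Plan

Section 3 defines the problem and removes temporary storage. Section 4 proves the lower bounds. Sections 5 and 6 give the approximation algorithms, and Section 7 the exact algorithm. Section 8 lists open questions.

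## 3. The model

Each station $v\in V$ holds $x_v$ bikes and must end with $y_v$ bikes, where $\sum x_v=\sum y_v$. The truck starts empty at $p$ and ends empty at $q$. Put
$$d_v=x_v-y_v,\qquad N=\sum_{v\in V}\lceil |d_v|/C\rceil .$$
Let $n$ be the number of stations with $d_v\ne0$. We assume $n>0$.

A *visit* $(v,a)$ loads $a$ bikes at $v$ if $a\ge0$, and unloads $-a$ bikes otherwise. The integer $a$ is its *amount*. A *schedule* of length $L$ is a sequence of visits $(v_0,a_0),\dots,(v_L,a_L)$ with $v_0=p$ and $v_L=q$ such that

- **(a)** every load $a_0+\dots+a_i$ lies between $0$ and $C$;
- **(b)** the amounts at each station $v$ sum to $d_v$;
- **(c)** $a_0\le x_p$ and $-a_L\le y_q$.

A *route* is a schedule during which no station has a negative stock. This requirement implies (c).

UNIT SSBP

**Instance:** A set $V$, vectors $\boldsymbol x,\boldsymbol y\in\mathbb Z_+^V$ with equal sums, stations $p,q$, and an integer $C\ge1$.

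**Task:** Find the minimum length OPT of a route.

This is the problem of [2]. Allowing consecutive visits to one station changes nothing, since they can be merged. Integer amounts are no restriction either: once the sequence of stations is fixed, the amounts solve a flow problem with integer data.

A route can be exponentially long. Our approximation algorithms output it as a list of subsequences, each with a number of repetitions.

The visits $1,\dots,L-1$ are *inner*. A schedule is *monotone* if its inner amounts are nonzero and, at each station, all have the same sign.

**Lemma 1.** *Every monotone schedule is a route. Every schedule can be made monotone without increasing its length or its first amount, and without changing its last amount. This takes time polynomial in $L+\sum|a_i|$.*

*Proof.* By (c), all stocks are nonnegative just after the first visit and just before the last one. In a monotone schedule each stock varies monotonically in between. This proves the first statement.

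For the second, delete the inner visits of amount zero. Suppose that inner visits $i$ and $j$ to a station $v$ have $a_i<0<a_j$, and put $t=\min(-a_i,a_j)$. Regard each visit as a run of one-bike operations labelled by its station. Define

- $D$, the first $t$ operations of visit $i$;
- $J$, the last $t$ operations of visit $j$;
- $P$, the last $t$ loadings that precede visit $i$.

The set $P$ exists because the load before visit $i$ is at least $t$. Any operation of $P$ in visit $j$ belongs to $J$. Remove $D$ and $P$ from the sequence. Then replace the block $J\setminus P$ by the equally many operations of $P\setminus J$, in their original order.

Only $D$ and $J$ have disappeared, so (b) still holds. The replacement exchanges loadings for loadings, so only the removal affects the loads. Consider a moment before visit $i$ at which $P$ has begun and $s$ of its operations are still to come. The old load is at least $t-s$, and it decreases by $t-s$. Loads before $P$ and after $D$ are unchanged. Hence (a) holds. The first amount does not increase and the last is unchanged, so (c) holds.

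The visits other than $j$ that meet $P$ are moved whole, except that the earliest may be cut in two. If this earliest visit is visit $0$, we keep its initial part even when that part is empty. At least one of the visits $i,j$ disappears, so the length does not increase. Since $\sum|a_i|$ decreases by $2t$, repeating the operation proves the lemma. □

A *tour* is a sequence of visits satisfying (a) and (b), with no prescribed ends, in which every amount at $v$ is nonzero and has the sign of $d_v$. Let $\tau$ be the least number of visits in a tour. Then
$$N\le\tau,\qquad \tau-1\le\mathrm{OPT}\le\tau+1,\qquad \mathrm{OPT}=\tau+1\ \text{ if }x_p=y_q=0. \tag{1}$$
The first inequality is clear. Adding empty visits at $p$ and $q$ turns a tour into a monotone schedule, which gives $\mathrm{OPT}\le\tau+1$. Conversely, add such visits to an optimal route and apply Lemma 1. The inner visits then form a tour with at most $\mathrm{OPT}+1$ visits. If $x_p=y_q=0$, the end visits are already empty and nothing needs to be added.

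## 4. Complexity results

All three theorems below hold even when the numbers are written in unary and $|d_v|\le C$ for every $v$.

**Theorem 1.** *There is $\kappa>0$ such that it is NP-hard to approximate the UNIT SSBP with additive error $O\big(C\,2^{-\kappa\sqrt{\log C}}\big)$. In particular, additive error $O(C^{1-\delta})$ is NP-hard to achieve for every $\delta>0$.*

**Theorem 2.** *There is $\varepsilon>0$ such that, for every $\delta>0$, it is NP-hard to approximate the UNIT SSBP within a factor $1+\varepsilon$ on instances with $C\le n^{1+\delta}$.*

**Theorem 3.** *Let $0<\delta<1$. Suppose that the UNIT SSBP is solvable in time $2^{O(C^{1-\delta})}|I|^{O(1)}$, or in polynomial time when $C\le(\log n)^{1+\delta}$. Then 3SAT with $m$ clauses is solvable in time $2^{O(m^{1-\delta/3})}$.*

### 4.1. From formulas to orientations

A *demand graph* $H$ is a loopless multigraph of maximum degree at most 6, with edge weights $w_e\in\{1,\dots,5\}$ and vertex demands $r_u\in\{0,\dots,5\}$ such that $\sum r_u=\sum w_e$. In an orientation, a vertex $u$ is *correct* if the edges entering it have total weight $r_u$. Let $\mathrm{err}(H)$ be the least number of incorrect vertices in an orientation.

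To *subdivide* an edge $e$, replace it by a path whose edges have weight $w_e$ and whose inner vertices have demand $w_e$. These inner vertices are all correct exactly when the path is directed.

Given a formula $\varphi$ with $m$ clauses, define $H_\varphi$ as follows. The heavy edge between opposite literals is a standard device in graph balancing; see [9].

- For a variable $\xi$ with $o$ occurrences, create vertices $\xi,\bar\xi$ of demand $o$, joined by a *variable edge* of weight $o$.
- For a clause $c$, create a vertex $c$ of demand 3 and a vertex $\bar c$ of demand 2, joined by two edges of weight 1.
- For each occurrence of a literal $\ell$ in $c$, create edges $\ell c$ and $\bar\ell\bar c$ of weight 1.

The weights and the demands both sum to $11m$. There are at most $8m$ vertices, and between $8m$ and $11m$ edges.

**Lemma 2.** *Let $H$ be $H_\varphi$ or a subdivision of it. If $\varphi$ is satisfiable, then $\mathrm{err}(H)=0$. In all cases, $\mathrm{err}(H)\ge\mathrm{unsat}(\varphi)/5$.*

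*Proof.* Given a satisfying assignment, direct each variable edge towards the true literal. Direct the unit edges out of true literals and into false literals. A clause $c$ with $t\ge1$ true literals receives $t$ of these edges, and $\bar c$ receives $3-t$. Direct $3-t$ of the two edges $c\bar c$ towards $c$, and the other $t-1$ towards $\bar c$. Every vertex is correct, and the orientation extends to any subdivision.

Conversely, take an orientation of $H$. If the path of a variable edge is directed, make its head true. Set the other variables arbitrarily. For a clause $c$, let $Z_c$ consist of all vertices, ends included, on the paths of the five edges at $c$ and of the variable edges of its variables.

Suppose that all of $Z_c$ is correct. Since $c$ has demand 3, some path is directed from a literal $\ell$ to $c$. The other unit edges at $\ell$ cannot meet its demand, so its variable edge enters it. Thus $\ell$ is true and $c$ is satisfied. Each vertex lies in at most five sets $Z_c$, which gives the bound. □

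### 4.2. Labels of almost linear size

A *$(k,M)$-addressing* of $H$, with $k,M\ge2$, gives each edge a *layer* in $[2k]$ and an *address* $\alpha(e)\in[M]^k$. It also gives each vertex a *direction* $i(u)\in\{1,\dots,k\}$. We require that

- no two edges have both the same layer and the same address;
- the addresses of the edges at $u$ agree outside coordinate $i(u)$.

Write $E_u$ for the set of edges at $u$.

**Lemma 3.** *Given a $(k,M)$-addressing, one can compute in polynomial time an integer $R$ with $M^k\le R\le(6M)^k(kM)^{O(1)}$ and labels $\lambda(e)\in[R]$ with the following property. For every vertex $u$, the only multiset of $\deg u$ edges with the same label sum as $E_u$ is $E_u$.*

*Proof.* For $e=uv$, encode its layer and the two pairs $(i(u),\alpha_{i(u)}(e))$ and $(i(v),\alpha_{i(v)}(e))$ by a *tag* $\theta(e)\in[\Theta]$, where $\Theta=2k(kM)^2$. Form the vector
$$\big(\alpha_1(e),\dots,\alpha_k(e),\ \|\alpha(e)\|^2,\ \theta(e),\theta(e)^2,\dots,\theta(e)^6\big).$$
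Let $\lambda(e)$ be the integer with these digits in the mixed radix $6M,\dots,6M,6kM^2,6\Theta,\dots,6\Theta^6$. Let $R$ be the product of the radices. No carry occurs when at most six labels are added.

Let $F$ be a multiset of $g=\deg u$ edges with the same label sum as $E_u$, where we may assume $g\ge1$. The tags of $F$ and of $E_u$ have the same first six power sums. By Newton's identities, there is a tag-preserving bijection between $F$ and $E_u$. It preserves layers and coordinate $i(u)$ of the addresses.

Let $\alpha'$ denote an address with this coordinate deleted, and let $z$ be its common value on $E_u$. Comparing digits gives $\sum_{f\in F}\alpha'(f)=gz$ and $\sum_{f\in F}\|\alpha'(f)\|^2=g\|z\|^2$. Hence
$$\sum_{f\in F}\|\alpha'(f)-z\|^2=0.$$
The bijection therefore preserves whole addresses, and $F=E_u$. □

**Lemma 4.** *If $M\ge6$ and $M^{k-1}\ge11m$, then the graph obtained by subdividing every edge of $H_\varphi$ into $4k$ edges has a $(k,M)$-addressing. It can be found in time polynomial in $M^k$.*

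*Proof.* We recall the factorization behind Beneš networks [3]. Every permutation $\pi$ of $[M]^k$ is a product of $2k-1$ permutations, each of which changes only one coordinate. These coordinates are successively $1,2,\dots,k,\dots,2,1$.

To see this, form a bipartite multigraph on two copies of $[M]^{k-1}$. For every $z\in[M]^k$, join the last $k-1$ coordinates of $z$ to those of $\pi(z)$. This graph is $M$-regular, so König's theorem gives a proper edge colouring with $M$ colours. First replace the first coordinate of $z$ by its colour. Then, within each colour, permute the other coordinates by induction. Finally set the first coordinate to that of $\pi(z)$.

Now give distinct codes in $[M]^{k-1}$ to the vertices of $H_\varphi$, and likewise to its edges. For an incidence $h=(u,e)$, put
$$\alpha^0(h)=(\text{rank of }e\text{ in }E_u,\ \text{code of }u),\qquad \alpha^{2k-1}(h)=(\text{rank of }u\text{ in }e,\ \text{code of }e).$$
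Both maps are injective, so some permutation of $[M]^k$ sends the first to the second. Its factorization gives injective maps $\alpha^0,\dots,\alpha^{2k-1}$, with consecutive maps differing in at most one coordinate.

On the half of the subdivided edge $e$ that starts at $u$, number the edges $0,\dots,2k-1$. Give edge $j$ the layer $j$ and the address $\alpha^j(h)$. Original vertices and midpoints receive direction 1. Each other vertex receives the coordinate changed at its step. □

### 4.3. From orientations to bikes

**Lemma 5.** *From a demand graph $H$ with a $(k,M)$-addressing, one can build in polynomial time an instance with $n=2|V(H)|+2|E(H)|$, all $|d_v|\le C$, and $M^k\le C\le(6M)^k(kM)^{O(1)}$, such that*
$$\mathrm{OPT}\ge n+1+\mathrm{err}(H)/3,$$
*with $\mathrm{OPT}=n+1$ if $\mathrm{err}(H)=0$.*

*Proof.* Take the labels of Lemma 3 and put
$$Q=186R,\qquad C=28Q+1,\qquad t_u=2\Big(Q\deg u+31\sum_{e\in E_u}\lambda(e)+r_u\Big)<14Q.$$
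A *source* is a station with $(x_v,y_v)=(C,0)$. A *sink of size $s$* has $(x_v,y_v)=(0,s)$. Create

- for each vertex $u$, a source and a *large* sink of size $C-t_u$;
- for each edge $e$, two *small* sinks: a light one of size $2(Q+31\lambda(e))$ and a heavy one of size $2(Q+31\lambda(e)+w_e)$;
- a station $p=q$ with $x_p=y_p=0$.

Supply equals demand because $\sum r_u=\sum w_e$. By (1), $\mathrm{OPT}=\tau+1$.

*Claim.* If a set of small sinks has total size $t_u$, then it consists of one sink from each edge of $E_u$, and the weights of its heavy sinks sum to $r_u$.

Suppose the set has $j$ members. Each half-size lies in $[Q,Q+31R)$, and $\lfloor t_u/(2Q)\rfloor=\deg u$. Thus $j\le\deg u\le6$. Half the total then lies in $[jQ,(j+1)Q)$, so $j=\deg u$. The heavy weights sum to at most 30, so reduction modulo 31 shows that they sum to $r_u$. The label sums therefore agree, and Lemma 3 proves the claim.

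If $\mathrm{err}(H)=0$, give each heavy sink to the head of its edge and each light sink to the tail. For each $u$, empty one source into the large sink of $u$ and the small sinks given to $u$. This tour has $n$ visits.

Conversely, consider a tour with $n+s$ visits. At most $s$ stations are *split*, that is, visited more than once, and they account for at most $2s$ visits. The truck reaches an unsplit source empty and leaves it full. After each such source, consider the stretch of visits before the next unsplit source or the end of the tour. At least $|V(H)|-3s$ of these stretches contain no split station.

Each of these stretches serves unsplit sinks of total size $C$. The number $C$ is odd, small sinks have even sizes, and large sinks exceed $C/2$. Hence the stretch contains exactly one large sink, say that of $u$, and the claim applies to its small sinks. Direct an edge at $u$ towards $u$ if the stretch uses its heavy sink, and away from $u$ otherwise.

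Different stretches use different sinks, so these choices never conflict. Orient the remaining edges arbitrarily. At least $|V(H)|-3s$ vertices are correct, whence $s\ge\mathrm{err}(H)/3$. □

### 4.4. Proofs of the theorems

*Proof of Theorem 1.* Let $\varphi$ have $m\ge2$ clauses. Apply Lemmas 4 and 5 with
$$k=1+\lceil\sqrt{\log m}\,\rceil,\qquad M=\max\big(6,\lceil(11m)^{1/(k-1)}\rceil\big).$$
We have $M=2^{O(\sqrt{\log m})}$ and $11m\le M^{k-1}\le6^{k-1}\cdot11m$. Hence, for an absolute constant $\kappa_0$,
$$m\le C\le m\,2^{\kappa_0\sqrt{\log m}}. \tag{2}$$
The construction is polynomial even in unary. By Lemmas 2 and 5, $\mathrm{OPT}=n+1$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\ge n+1+\gamma m/15$ if $\mathrm{unsat}(\varphi)\ge\gamma m$. With $\kappa=\kappa_0+1$, inequality (2) gives
$$C\,2^{-\kappa\sqrt{\log C}}\le m\,2^{-\sqrt{\log m}}=o(m).$$
An algorithm with the stated error thus distinguishes the two cases for all large $m$. □

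*Proof of Theorem 2.* Fix $k\ge2$ and let $M=|E(H_\varphi)|$. Let $\varphi'$ consist of $M^{k-1}$ copies of $\varphi$ on disjoint variables. Address an edge of $H_{\varphi'}$ by its index within its copy, followed by the code of the copy in $[M]^{k-1}$. Use layer 0 and direction 1 throughout.

Lemma 5 gives an instance with $M^k\le n\le38mM^{k-1}$ and $C\le(6M)^k(kM)^{c}$, for an absolute constant $c$. If $k>c/\delta$, then $C\le n^{1+\delta}$ for large $m$. If $\varphi$ is satisfiable, $\mathrm{OPT}=n+1$. If $\mathrm{unsat}(\varphi)\ge\gamma m$, then
$$\mathrm{OPT}\ge n+1+\gamma mM^{k-1}/15\ge n+1+\gamma n/570.$$
We may take $\varepsilon=\gamma/600$. □

*Proof of Theorem 3.* Give each variable occurrence its own variable, and link the copies of a variable by a cycle of implications. After repeating literals in short clauses, a 3SAT instance becomes a formula in our sense with $O(m)$ clauses. The construction of Theorem 1 gives $C=m^{1+o(1)}$, and $\mathrm{OPT}=n+1$ exactly when the formula is satisfiable. This proves the conclusion under the first assumption.

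Under the second, add $\lceil2^{C^{1/(1+\delta)}}\rceil$ isolated vertices of demand 0 to $H$ before applying Lemma 5. This changes neither $C$ nor $\mathrm{err}(H)$, and it ensures $C\le(\log n)^{1+\delta}$. Since $1/(1+\delta)\le1-\delta/2$, the instance has size $2^{O(m^{1-\delta/3})}$. □

## 5. A 4/3-approximation algorithm

Cut each $d_v$ into $\lceil|d_v|/C\rceil$ *items* of the same sign and of absolute value at most $C$, all but at most one equal to $\pm C$. There are $N$ items. We serve them in *rounds*, each starting and ending with an empty truck.

First serve pairs $(+C,-C)$ for as long as possible. The remaining items of absolute value $C$ all have one sign, and at most $n$ other items compensate for them. Thus at most $2n$ items remain.

In each further round, choose an item of largest absolute value $a$. We may assume that it is positive. Otherwise, build the round with all signs changed, then reverse its order and change the signs back.

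If only one negative item remains, it equals $-a$, and these two items form the last round. Otherwise choose two negative items $-b$ and $-b'$.

- If $a\ge b+b'$, load $a$, unload $b$ and $b'$, and then serve other negative items until the truck is empty.
- If $a<b+b'$, load $a$, unload $b$, serve other positive items until the load is $b'$, and unload $b'$.

The other items needed exist because the remaining items sum to zero. The loads lie in $[0,a]$. At most one item is served only in part, and its remainder stays as an item.

**Theorem 4.** *For the UNIT SSBP, this algorithm finds in polynomial time a route of length at most*
$$\frac{4N+1}{3}\le\frac43\,\mathrm{OPT}+\frac53 .$$
*For every $k\ge1$, there is an instance with $N=3k-1$ and $\mathrm{OPT}=(4N+1)/3$.*

*Proof.* The initial pairs form $O(n)$ groups of identical rounds, so the algorithm is polynomial. If $s$ rounds serve an item in part, the tour has $N+s$ visits. Each of these rounds finishes at least three items. The last round is not among them and finishes at least two. Hence $s\le(N-2)/3$, and (1) gives the bounds.

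For the example, take $C=2k-1$, with $k$ stations of surplus $C$, $2k-1$ stations of deficit $k$, and a further station $p=q$ with $x_p=y_p=0$. Suppose a tour visits exactly $w$ of the deficit stations only once. Since $2k>C$, a loading occurs before the first of these $w$ visits and between any two of them. The tour therefore has at least $w+w+2(2k-1-w)=4k-2$ visits. By (1), $\mathrm{OPT}\ge4k-1=(4N+1)/3$. □

## 6. An algorithm with additive error $2C+2$

Suppose first that $C\ge n$. Let $A$ be the total surplus. List the surplus bikes station by station and cut the list into $\lceil A/C\rceil$ truckloads. Do the same for the deficits. Serving these loads in turn is the greedy algorithm of [2]. It makes at most $n+2(\lceil A/C\rceil-1)\le n+N-2$ visits, in $O(n)$ groups of identical truckloads. By (1), its error is at most $n\le C$.

From now on $C<n$, so time polynomial in $C$ is allowed. The *load graph* is the complete directed graph on the *levels* $0,\dots,C$. The arc $(i,j)$ stands for a visit of amount $j-i$. For a nonnegative vector $g$ on the arcs, let $|g|$ be the sum of its entries and $\partial g$ its vector of net outflows. Put
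$$\mathrm{rise}(g)=\sum_{i<j}(j-i)g_{ij}.$$

**Step 1: a linear program.** A *pattern* for an unbalanced station $v$ is a multiset of arcs whose amounts have the sign of $d_v$ and sum to $d_v$. Consider
$$\min\Big\{\sum_{v,\pi}|\pi|\,z_{v\pi}\ :\ \sum_\pi z_{v\pi}=1\ \text{ for each } v,\quad \sum_{v,\pi}z_{v\pi}\,\partial\pi=0,\quad z\ge0\Big\}. \tag{3}$$
Every tour gives a feasible solution, so the optimum is at most $\tau$.

By the equivalence of separation and optimization [12], applied to the dual, a basic optimal solution can be computed in polynomial time provided that we can find a cheapest pattern for arbitrary rational arc prices. To do so, keep the cheapest arc of each amount, and let $a$ be the absolute amount with the least price per bike. By the zero-sum principle, some cheapest pattern uses fewer than $a$ arcs of other amounts. These carry fewer than $C^2$ bikes in total, so dynamic programming finds such a pattern.

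The constraints of (3) have rank at most $n+C$. In a basic solution, the set $F$ of stations using several patterns therefore has size at most $C$. Keep the patterns of the other stations, and call their sum $g^0$.

**Step 2: pooling the stations of $F$.** Let $A_F$ be the sum of the positive $d_v$ with $v\in F$. Compute a basic optimal solution $g$ of
$$\min\{|g|:\ \partial g=-\partial g^0,\ \ \mathrm{rise}(g)=A_F,\ \ g\ge0\}.$$
The fractional patterns of $F$ give a feasible solution, so $|g^0|+|g|\le\tau$.

Since $g$ is basic and there is only one constraint besides conservation, the cycle space of its support has dimension at most one. Since $\partial g$ is integral, no level meets exactly one fractional arc. The fractional arcs, if any, thus form a single undirected cycle, of length at most $C+1$.

Push flow around this cycle, in a direction that does not decrease the rise, until one arc becomes integral. All its arcs then become integral, by conservation. Less than one unit has been pushed, so the resulting nonnegative integer vector $g'$ satisfies
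$$|g^0|+|g'|\le\tau+C,\qquad \mathrm{rise}(g')=A_F+X,\qquad 0\le X\le C(C+1).$$
As $g^0+g'$ is a circulation, the falling arcs of $g'$ exceed the total deficit of $F$ by the same quantity $X$.

**Step 3: assigning the arcs.** Give the rising arcs of $g'$, one after another, to the surplus stations of $F$. When a station is completed in the middle of an arc, cut that arc into two consecutive arcs. Give the last $X$ units to a fictitious station. Treat the falling arcs in the same way, with the same fictitious station.

There are at most $|F|$ cuts. We obtain a circulation of at most $\tau+2C$ arcs, each labelled by a station. Identical arcs are handled together, so this step is polynomial.

**Step 4: building the tour.** Decompose the labelled circulation into polynomially many simple directed cycles with integer multiplicities. Started at its lowest level and shifted down to level 0, each cycle is a sequence of visits that begins and ends with an empty truck.

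At most $2X$ cycles, counted with multiplicity, visit the fictitious station. Concatenate them, add two empty end visits, and apply Lemma 1 for the imbalances that these cycles serve. This takes time polynomial in $C$. The fictitious station has net amount zero and disappears, and every other station keeps its sign. Remove the two end visits and append the remaining cycles.

**Theorem 5.** *For the UNIT SSBP, a route of length at most $\mathrm{OPT}+2C+2$ can be found in polynomial time. Its ratio to the optimum is $1+o(1)$ when $C=o(n)$.*

*Proof.* The case $C\ge n$ was treated first. Otherwise the steps above give a tour with at most $\tau+2C$ visits. By (1), this yields a route of length at most $\tau+2C+1\le\mathrm{OPT}+2C+2$. The ratio follows from $\mathrm{OPT}\ge n-1$. □

## 7. A polynomial algorithm for fixed $C$

### 7.1. Two lemmas

The first lemma is the feasibility form of the main theorem of [14], and its counting argument goes back to [10]. The second adapts the modular argument of [16]. We include proofs of the forms that we need.

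Write $\nu*P$ for the set of sums of $\nu$ elements of $P$, repetitions allowed.

**Lemma 6.** *Given nonempty sets $P_1,\dots,P_T\subseteq\{-\Delta,\dots,\Delta\}^r$, integers $\nu_t\ge0$ in binary, and $b\in\mathbb Z^r$, one can decide whether $b\in\sum_t\nu_t*P_t$ in time $(2Tr\Delta)^{O(r)}$ times a polynomial in the input size.*

*Proof.* Choose $\sigma=O(r\log(2r\Delta))$ with $2^\sigma>(\sigma+1)(2\sigma\Delta+1)^r$. Suppose that, in a sum of $\nu$ elements of $P_t$, some $\sigma$ distinct vectors have odd multiplicity. Two distinct subsets of these vectors have the same size and the same sum, and we may take them disjoint. Replacing one by the other reduces the number of odd multiplicities. So we may assume that fewer than $\sigma$ multiplicities are odd.

Put $e_t=\nu_t$ if $\nu_t\le\sigma$. Otherwise let $e_t\in\{\sigma-1,\sigma\}$ have the parity of $\nu_t$. Put $\nu'_t=(\nu_t-e_t)/2$. We can extract $e_t$ terms so that the remaining multiplicities are even. Hence $b\in\sum\nu_t*P_t$ if and only if
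$$(b-u)/2\in\sum\nu'_t*P_t\quad\text{for some }u\in\sum e_t*P_t.$$
These vectors $u$ satisfy $\|u\|_\infty\le\rho:=T\sigma\Delta$, and can be listed by dynamic programming.

Iterate, keeping the set of all integer targets obtained. After $j$ rounds, they lie within $\ell_\infty$-distance $\rho$ of $b/2^j$, so there are at most $(2\rho+1)^r$ of them. After logarithmically many rounds all $\nu_t$ vanish, and we test whether $0$ is a target. □

**Lemma 7.** *Let $D_1,\dots,D_h\ge3C^4$ be integers, with $h\ge1$. For $1\le a\le C$, let $D_i^a$ be the integer in $[C^2,C^2+a)$ congruent to $D_i$ modulo $a$. A multiset of integers in $\{1,\dots,C\}$ can be partitioned into parts with sums $D_1,\dots,D_h$ if and only if, for some $a$, it can be partitioned into*

- *parts with sums $D_1^a,\dots,D_h^a$;*
- *a reserve of $Ch$ copies of $a$;*
- *a pool with sum $\sum_i(D_i-D_i^a)-aCh$.*

*Proof.* Suppose the first partition exists. There are at least $3C^3h$ elements, so some value $a$ occurs at least $3C^2h$ times. From each part, remove nonempty submultisets with sum divisible by $a$ for as long as possible. Fewer than $a$ elements remain, and none equals $a$. Adding at most $C^2+1$ copies of $a$ brings the sum to $D_i^a$. Since $3C^2\ge C^2+1+C$, enough copies remain for the reserve. The other elements form the pool.

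Conversely, the sum of the pool is divisible by $a$. By the zero-sum principle, the pool splits into bundles whose sums are multiples of $a$ and at most $aC$. Part $i$ initially lacks $D_i-D_i^a$, a nonnegative multiple of $a$. While the reserve is unused, the parts lack at least $aCh$ in total, so one of them has room for any bundle. Place the bundles one by one, and complete the parts with the reserve. □

### 7.2. The algorithm

We test whether $\mathrm{OPT}\le L+1$. Enumerate the load $f\le\min(C,x_p)$ during the first move, the load $f'\le\min(C,y_q)$ during the last move, and the least load $\mu\le\min(f,f')$ during any move. Let $\boldsymbol d'$ be obtained from $\boldsymbol d$ by subtracting $f$ at $p$ and adding $f'$ at $q$. Consider the following condition.

**(∗)** On the levels $\mu,\dots,C$ of the load graph, there are integer unit flows from $f$ to $\mu$ and from $\mu$ to $f'$, with at most $L$ arcs in total. Their amounts can be distributed so that each station $v$ receives amounts of one sign summing to $d'_v$.

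Arcs are counted with multiplicity, and a unit flow between equal levels means a circulation.

If $\mathrm{OPT}\le L+1$, Lemma 1 gives a monotone schedule with at most $L$ inner visits. Cutting it at a move of least load gives (∗) for some $f,f',\mu$. Conversely, decompose each flow in (∗) into a path and cycles. Shift every cycle down until it touches $\mu$, and insert it between the two paths. Together with the end visits, this is a monotone schedule, and hence a route, of length at most $L+1$.

To decide (∗), apply Lemma 7 separately to the stations with $d'_v\ge3C^4$ and to those with $d'_v\le-3C^4$, enumerating the two values of $a$. If a sign has no such station, its reserve and pool are empty. Every station now requires a sum of absolute value less than $3C^4$.

We use $r=4C+4$ coordinates: one for each amount $\pm1,\dots,\pm C$, one for each level in each of the two flows, and one for each pool. The sets are as follows.

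- The *arc set* is used $L$ times. It contains $0$ and, for each arc of either flow, the vector with $+1$ at its amount, $+1$ at its tail and $-1$ at its head.
- For each required sum $t\neq0$, a *station set* is used once per station requiring $t$. It contains the negatives of the multiplicity vectors of all ways to write $t$ as a sum of amounts of its sign.
- The *pool set* is used $L$ times. It contains $0$ and, for each amount $s$, the vector with $-1$ at $s$ and $|s|$ at the pool of that sign.

The target consists of the reserves on the amount coordinates, the required net outflows on the level coordinates, and the two pool sums. By Lemma 7, condition (∗) holds exactly when the target is reachable for one of the enumerated choices.

**Theorem 6.** *The optimum of the UNIT SSBP, and the first move of an optimal route, can be computed in time $(2C)^{O(C)}|I|^{O(1)}$. In particular, the problem is polynomial for every fixed $C$, and for $C=O(\log n/\log\log n)$.*

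*Proof.* There are $O(C^5)$ choices to enumerate. For each, we have $T,\Delta=O(C^4)$ and $r=O(C)$, and the sets can be listed in time $(2C)^{O(C)}$. Apply Lemma 6, with binary search on $L$, which is at most $2N$ by Theorem 4. To find a first move, try every next station and every load, and solve the resulting instance. □

This proves the conjecture of [2, Section 9.2]. By Theorem 3, replacing the exponent $O(C\log 2C)$ by $O(C^{1-\delta})$ would give an algorithm for 3SAT running in time $2^{O(m^{1-\delta/3})}$.

## 8. Open questions

### 8.1. Sublinear error

Theorems 1 and 5 differ by a factor $2^{O(\sqrt{\log C})}$, of the same form as the loss in Behrend's construction. Is an additive error $o(C)$ achievable in polynomial time? The analogy with Roth's theorem on arithmetic progressions suggests that it may be.

### 8.2. The best ratio

Unless P = NP, the best ratio, up to an additive constant, lies between $1+\varepsilon$ and $4/3$. By Theorem 4, going below $4/3$ requires a stronger lower bound than $N$. Program (3) is a natural candidate.

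### 8.3. Logarithmic capacity

Can the factor $(2C)^{O(C)}$ in Theorem 6 be replaced by $2^{O(C)}$? The problem would then be polynomial for $C=O(\log n)$.
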